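# Vanishing Total Error in Tri-Hierarchical Swarms: A Square-Root Threshold for Representation Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

In a tri-hierarchical swarm, Hebbian plasticity keeps changing the embeddings read by a reinforcement-learning coordinator, and meta-learning keeps changing the plasticity rule. The Bounded Total Error Theorem of Bychkov [1] asserts that the suboptimality of such a system stays below a constant determined by the speed of these changes. We show that this is false without a hypothesis on how well the coordinator learns. For a coordinator that takes Kullback–Leibler trust-region steps, we prove a replacement with a stronger conclusion.

Let $\gamma$ be the discount factor, and suppose that drift moves the policy logits within a set of diameter $D$, where $\sinh^2(D/2)\le1-\gamma$. With exact steps, the error after $k$ updates is $O((\log k)/k)$, and its sum over all time is finite. This holds for every coordinator step size and every ratio of timescales, even if the drift is adversarial and never slows down. Strictly below the threshold, we also bound the effect of inexact steps and of additional slow drift of any amplitude.

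The threshold $D\approx2\sqrt{1-\gamma}$ is optimal up to an absolute constant. For $\gamma$ near 1, arbitrarily slow Hebbian drift of diameter $84\sqrt{1-\gamma}$ can prevent learning forever.

## 1. Introduction

### 1.1. Context and Motivation

The architecture of [1] runs three learning mechanisms at once. Each agent adapts its controller by a Hebbian rule (Level 1). A coordination policy reads embeddings of these controllers and is trained by multi-agent reinforcement learning, or MARL (Level 2). A meta-learner adjusts the Hebbian rule (Level 3). A designer needs to know how much coordination quality is lost because Levels 1 and 3 never stop.

### 1.2. The Problem of Persistent Internal Drift

Drift harms the coordinator twice. It perturbs the policy being executed. It also perturbs the action values used in the next update, because these belong to the perturbed policy. The second effect feeds back into learning, and it can persist even when the drift averages to zero.

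The question is whether drift that never dies out must leave an error that never dies out.

### 1.3. Existing Results and Their Limitations

Theorem 1 of [1] states that
$$\epsilon_{\rm total}(t)\le\epsilon_{\rm Hebb}+\epsilon_{\rm coord}+\epsilon_{\rm meta}\qquad\text{for all }t.$$
It has three limitations.

(a) Its proof estimates changes of value over short intervals, which does not control the distance to the optimum. Section 5.2 gives a counterexample to the statement.

(b) It uses a heuristic horizon, and it assumes that a fixed reference process bounds the behavior of the non-stationary system.

(c) The bound does not decrease as the coordinator learns.

General results on tracking and on inexact policy mirror descent are rigorous, but they also leave a positive error under persistent drift (Section 2).

**Gap addressed here:** to our knowledge, no earlier result determines how much persistent drift policy optimization can tolerate while still reaching the exact optimum.

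### 1.4. Contributions

1. **Theorem 1 (Bounded Total Error).** Below the amplitude threshold, we bound the error at every tick, including the error in the return actually collected while all levels keep learning. The limiting bound vanishes with the per-cycle update error.
2. **Theorem 2 (Vanishing and Summable Error).** With exact steps, the error has a non-increasing envelope of order $(\log k)/k$, which eventually decays geometrically.
3. **Theorem 3 (Sharpness of the Threshold).** The order $\sqrt{1-\gamma}$ cannot be improved, however tightly the Hebbian steps are clamped.

The main tool is Lemma 4. Below the threshold, an exact update cannot decrease the worst value over all admissible drifts, although the coordinator never computes that value.

## 2. Related Work

We discuss three directions and indicate how our problem differs from each.

### 2.1. Multi-Timescale Learning and Tracking

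The model comes from [1] and is developed architecturally in [2], which bounds the effect of plasticity by the same chain of Lipschitz constants. Two-timescale stochastic approximation [3, 4] analyzes coupled iterations through the ratio of their step sizes. Tracking bounds for drifting Markov decision processes (MDPs) [5] and time-varying convex problems [6] contain terms that grow with the speed of the drift.

Here the environment is fixed and the drift is internal. Theorem 2 involves neither a step-size ratio nor a drift speed.

### 2.2. Error Propagation in Policy Optimization

Without drift, our exact update is the natural policy gradient method. Agarwal et al. [8], building on Even-Dar et al. [7], proved its $O(1/k)$ rate using monotone improvement and a telescoping sum of log-probabilities. Khodadadian et al. [9] obtained eventual geometric convergence from the action gap. We use both arguments, and also the view of the method as policy iteration with averaged action values [13, 14].

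The bounds for inexact policy mirror descent in [10, 11] have a floor proportional to the per-step evaluation error. The closest work is that of Azar et al. [12] and Vieillard et al. [13], who show that KL-regularized value iteration is sensitive only to averages of the errors. Bounded logit drift corresponds to errors with bounded partial sums, so it is harmless in their setting. The analysis of [13] covers one Bellman backup per iteration and leaves deeper evaluation open.

Our coordinator uses the full action values of the perturbed policy. Theorems 2 and 3 show that whether bounded drift is harmless then depends on its amplitude.

### 2.3. Robust Dynamic Programming and Cycling

Our potential is a worst-case value over a state-by-state uncertainty set, as in robust dynamic programming [15] and action-robust learning [16]. Those methods optimize the worst-case value, whereas we use it only in the proof.

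Recent examples show that Monte Carlo policy iteration can cycle under non-uniform updates [17, 18]. In Theorem 3, every state and action is updated exactly and at the same rate.

## 3. Formal Framework

We describe the system, its dynamics, the quantities to be bounded, and the assumptions.

### 3.1. System Model

The environment is a finite MDP with states $\mathcal S$, joint actions $\mathcal A$ (at least two), kernel $P$, rewards $|r|\le R$, and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$.

Agent $i\in\{1,\dots,N\}$ has weights $w_i$ and embedding $z_i=\phi(w_i)$. The coordination policy $\pi_\vartheta(a\mid s,z)$ is strictly positive. The weights affect the environment only through this policy.

For a policy $p$, let $V^p$, $Q^p$ and $P_p$ be its value, action value and state transition matrix. The optimal values are $V^*$ and $Q^*$. For functions on $\mathcal S\times\mathcal A$, write
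$$\langle p,g\rangle(s)=\sum_a p(a\mid s)g(s,a),\qquad \|g\|_{\rm osc}=\max_s\Big(\max_a g(s,a)-\min_a g(s,a)\Big).$$
Inequalities between functions are pointwise. For any function $v$ on $\mathcal S$, the Bellman equation gives the performance difference identity (cf. [19])
$$V^p-v=(I-\gamma P_p)^{-1}\langle p,\;r+\gamma Pv-v\rangle. \tag{1}$$
The inverse has non-negative entries and row sums $H$.

### 3.2. Timescales and Level Dynamics

Time is counted in ticks. Cycle $k$ consists of the ticks $kn\le t<(k+1)n$, where $n\ge1$. The policy in force during this cycle is $\pi_t=\pi_{\vartheta_k}(\cdot\mid\cdot,z(t))$. Given the history $\mathcal F_t$, which determines $s_t$ and $\pi_t$, we draw $a_t\sim\pi_t(\cdot\mid s_t)$ and $s_{t+1}\sim P(\cdot\mid s_t,a_t)$.

Let $V_k$, $Q_k$ and $A_k=Q_k-V_k$ be the value, action value and advantage of $\pi_{kn}$.

**Level 1.** The Hebbian update is
$$w_i(t+1)=w_i(t)+c_i(t)\,\eta_1\sigma(M_i(t))\big(\alpha_1x_{\rm pre}\odot x_{\rm post}+\alpha_2x_{\rm pre}+\alpha_3x_{\rm post}+\delta w_i(t)\big), \tag{2}$$
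where $c_i(t)\in[0,1]$ is a clamping factor. The activations and the modulation $M_i$ may depend arbitrarily on the past.

**Level 2.** The coordinator has step size $\eta>0$. At $z=z(kn)$, its update satisfies
$$\big\|\log\pi_{\vartheta_{k+1}}(\cdot\mid\cdot,z)-\log\pi_{\vartheta_k}(\cdot\mid\cdot,z)-\eta Q_k\big\|_{\rm osc}\le\eta\,\epsilon_{\rm fit}. \tag{3}$$
When $\epsilon_{\rm fit}=0$, the new policy maximizes $\eta\langle p,Q_k\rangle-{\rm KL}(p\|\pi_{kn})$ at each state. This is the usual idealization of trust-region methods such as PPO [20]. The tolerance $\epsilon_{\rm fit}$ covers critic error, clipping and limited expressiveness. Condition (3) replaces the Euclidean projected step of [1]; Section 5.2 explains why a change is needed.

**Level 3.** The meta-learner may change $(\alpha_1,\alpha_2,\alpha_3,\delta)$ at any time and by any rule, subject to A3 below.

### 3.3. Error and Drift Measures

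**Definition 1 (Total Error).** Set
$$\epsilon_{\rm total}(t)=\|V^*-V^{\pi_t}\|_\infty,\qquad \epsilon_{\rm run}(t)=V^*(s_t)-\mathbb E\Big[\sum_{j\ge0}\gamma^jr(s_{t+j},a_{t+j})\,\Big|\,\mathcal F_t\Big].$$
The first quantity freezes the current parameters. It dominates the suboptimality of [1] for every initial distribution. The second measures the return collected while learning continues.

**Definition 2 (Drift Type).** The system has *type $(D,\nu)$* if there are fixed compact sets $\mathcal B(s)\subset\mathbb R^{\mathcal A}$, each of diameter at most $D$ in the oscillation seminorm, and $\mathcal F_{kn}$-measurable functions $\zeta_k$, such that for every tick $t$ of cycle $k$,
$$\pi_t(a\mid s)\propto e^{\zeta_k(s,a)+b_t(s,a)},\qquad b_t(s,\cdot)\in\mathcal B(s),$$
and
$$\xi_k:=\zeta_{k+1}-\zeta_k-\eta Q_k\quad\text{satisfies}\quad\|\xi_k\|_{\rm osc}\le\nu .$$

Thus $b_t$ has bounded amplitude and arbitrary speed, while $\sum_{j<k}\xi_j$ has bounded speed and arbitrary amplitude. Put
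$$\chi=\sinh(D/2),\qquad \kappa=\frac{\chi}{\sqrt{1-\gamma}},\qquad I_0=D+\max_{s,a}\log\frac1{\pi_0(a\mid s)} .$$
We call the type *admissible* if $\kappa<1$, or if $\kappa=1$ and $\nu=0$. In the latter case, $\nu^2/(1-\kappa)$ is read as 0.

**Definition 3 (Worst-Case Value).** A *tilt* is a function $b$ with $b(s,\cdot)\in\mathcal B(s)$ for all $s$. Let $\mathcal P_k$ be the set of policies proportional to $e^{\zeta_k+b}$ for some tilt $b$. Define $U_k$ by
$$U_k(s)=\min_{p\in\mathcal P_k}\langle p,r+\gamma PU_k\rangle(s). \tag{4}$$

The right side is a $\gamma$-contraction, so $U_k$ exists and is unique. By (1), $U_k\le V^p$ for every $p\in\mathcal P_k$. Choosing a minimizer in (4) at each state gives one tilt for which equality holds at all states.

### 3.4. Contracts and Assumptions

**Contract NP-C1 (Bounded Plasticity).** $\|w_i(t+1)-w_i(t)\|\le\Delta_{\rm NP}$.

**Assumption A1 (Embeddings).** The map $\phi$ is $L_\phi$-Lipschitz.

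**Assumption A2 (Logits).** For all $\vartheta,z,z'$,
$$\|\log\pi_\vartheta(\cdot\mid\cdot,z)-\log\pi_\vartheta(\cdot\mid\cdot,z')\|_{\rm osc}\le L_\pi\max_i\|z_i-z_i'\|.$$

**Assumption A3 (Stabilization).** Activations have norm at most 1, and $\|w_i(0)\|\le W$. At all times,
$$\delta<0,\qquad 0\le\eta_1\sigma(M_i)|\delta|\le1,\qquad |\alpha_1|+|\alpha_2|+|\alpha_3|\le|\delta|W.$$

We call the policy *separable* if $\pi_\vartheta(a\mid s,z)\propto\exp\big(F_\vartheta(s,a)+G(s,a,z)\big)$. Separability is assumed only where stated.

## 4. Main Results

We first prove five lemmas and then the three theorems.

### 4.1. Auxiliary Lemmas

Lemmas 1 and 2 obtain the drift type from the assumptions. Lemma 3 collects elementary inequalities. Lemmas 4 and 5 treat one cycle and many cycles, respectively.

**Lemma 1 (Bounded Weights).** Under A3, $\|w_i(t)\|\le W$ for all $i$ and $t$.

*Proof.* By (2), $w_i(t+1)$ is a convex combination of $w_i(t)$ and $(\alpha_1x_{\rm pre}\odot x_{\rm post}+\alpha_2x_{\rm pre}+\alpha_3x_{\rm post})/|\delta|$. The latter vector has norm at most $W$. ∎

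**Lemma 2 (Drift Type of the Swarm).** Assume A1–A3.

(a) Under NP-C1, the system has type $(2L_\pi\Phi,\;L_\pi\Phi+\eta\epsilon_{\rm fit})$, where $\Phi=L_\phi n\Delta_{\rm NP}$.

(b) If the policy is separable, the system has type $(2L_\pi L_\phi W,\;\eta\epsilon_{\rm fit})$.

*Proof.* (a) Take $\zeta_k=\log\pi_{kn}$, and let $\mathcal B(s)$ consist of the zero-sum vectors of oscillation at most $L_\pi\Phi$. Each embedding moves by at most $\Phi$ in $n$ ticks. The conditions of Definition 2 follow from A2 and (3).

(b) Normalize $G$ to have zero sum over actions. Take $\zeta_k=F_{\vartheta_k}$, and let $\mathcal B(s)$ be the closure of the set of vectors $G(s,\cdot,z)$ arising from weights of norm at most $W$. Apply Lemma 1, A1, A2 and (3). ∎

For $\rho>0$, define the non-negative functions
$$h_+(\rho)=\rho\log\rho-\rho+1,\qquad h_-(\rho)=\rho-1-\log\rho.$$

**Lemma 3 (Elementary Inequalities).**

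(i) If $\rho\le1$, then $h_+(\rho)\ge(1-\rho)^2/2$. If $\rho\ge1$, then $h_+(\rho)\ge\max\{(\log\rho)^2/2,\;h_-(\rho)\}$.

(ii) If $c>0$, $\tau\ge0$ and $y\ge-\tau$, then
$$y\log\rho\le c\,h_+(\rho)+\tau h_-(\rho)+\frac{y^2}{2c}.$$

(iii) If $\beta>0$ and $u\ge0$, then
$$\rho(1-e^{-u})\le\beta u+\rho-\beta+\beta\log\frac\beta\rho,\qquad \rho(1-e^{-u})-u\le\frac{h_+(\rho)+h_-(\rho)}2.$$

(iv) Let $p,q$ be positive distributions such that $\log(p/q)$ has oscillation at most $D$. Then $p/q\le e^D$, the oscillation of $p/q$ is at most $e^D-1$, and $\langle q,(p/q-1)^2\rangle\le\chi^2$.

*Proof.* (i) All the functions vanish at 1. On $(0,1]$, use $h_+'(1)=0$ and $h_+''\ge1$. On $[1,\infty)$, the derivative $h_+'=\log\rho$ dominates both $(\log\rho)/\rho$ and $1-1/\rho$.

(ii) We may assume $y\log\rho>0$. If $\rho>1$, use $y\log\rho\le c(\log\rho)^2/2+y^2/(2c)$ and (i). If $\rho<1$, then $|y|\le\tau$, and
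$$y\log\rho=|y|h_-(\rho)+|y|(1-\rho)\le\tau h_-(\rho)+\frac c2(1-\rho)^2+\frac{y^2}{2c}.$$
Apply (i) again.

(iii) The concave function $\rho(1-e^{-u})-\beta u$ is maximized over $\mathbb R$ at $e^{-u}=\beta/\rho$. This gives the first inequality. The left side of the second is non-positive if $\rho\le1$. If $\rho>1$, it is at most $h_-(\rho)$ by the case $\beta=1$, and (i) applies.

(iv) The ratio $X=p/q$ has $q$-mean 1 and lies in $[m,me^D]$, where $m=\min X\le1$. This gives the first two claims. Averaging $(X-m)(me^D-X)\ge0$, as in the Bhatia–Davis inequality [21], gives
$${\rm Var}_qX\le(1-m)(me^D-1)\le\frac{(e^D-1)^2}{4e^D}=\chi^2.\qquad∎$$

*Normalization and notation.* Replacing $r$ by $\eta r$ makes the step size 1 and multiplies all values by $\eta$. In Lemmas 4 and 5 we therefore take $\eta=1$.

Let $q_k'\in\mathcal P_{k+1}$ attain $U_{k+1}$, and let $q_k\in\mathcal P_k$ have the same tilt. Put $\rho_k=q_k'/q_k$. Then
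$$\log\rho_k=A_k+\xi_k+\text{a function of the state alone}. \tag{5}$$
Define functions of the state by
$$K_k^\pm=\langle q_k,h_\pm(\rho_k)\rangle,\qquad K_k=K_k^++K_k^-=\langle q_k'-q_k,\log\rho_k\rangle.$$
Here $K_k^+={\rm KL}(q_k'\|q_k)$ and $K_k^-={\rm KL}(q_k\|q_k')$. By Pinsker's inequality, the total variation distance between $q_k$ and $q_k'$ is at most $\sqrt{K_k^+/2}$, and also at most $\sqrt{K_k}/2$.

**Lemma 4 (Improvement of the Worst-Case Value).** Suppose the type is admissible. Put $u_k=V_k-U_k\ge0$ and $\nu_*=\nu^2/(4(1-\kappa))$. Then
$$U_{k+1}-U_k\ \ge\ \max\{u_k-1+e^{-u_k},\;K_k/4\}-H\nu_* .$$

*Proof.* Drop the index $k$ from $u,q,q',\rho,K,A,\xi$, and write
$$\pi=\pi_{kn},\qquad f=1-e^{-u},\qquad g=\langle q,A\rangle.$$
We compare $U_{k+1}$ with $V_k-f$. The exponential change of variable is in the spirit of the Cole–Hopf transformation.

**Step 1: Two basic relations.** Since $q\in\mathcal P_k$, equation (4) gives $U_k\le V_k+g-\gamma P_qu$. Together with (5), this yields
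$$\gamma P_qu\le u+g,\qquad \langle q',A\rangle=g+K-\langle q'-q,\xi\rangle. \tag{6}$$

**Step 2: The Bellman residual of $V_k-f$ under $q'$.** This residual is
$$S=\langle q',A\rangle+f-\gamma P_{q'}f.$$
Fix a state $s$ and put $\beta=e^{-u(s)}$. At this state, $f=1-\beta$ and $f-\beta u=h_+(\beta)\ge f^2/2$.

Apply the first inequality of Lemma 3(iii) to $\rho(s,a)$ and $u(s')$. Averaging over $a\sim q(\cdot\mid s)$ and $s'\sim P(\cdot\mid s,a)$ gives
$$P_{q'}f\le\beta P_qu+h_+(\beta)+\beta K^-.$$
By (6), it follows that $\gamma P_{q'}f\le\beta(u+g)+\gamma h_+(\beta)+\beta K^-$. Hence
$$S\ge fg+K^++fK^-+\tfrac12(1-\gamma)f^2-\langle q'-q,\xi\rangle. \tag{7}$$

Because $\langle\pi,A\rangle=0$, equation (5) gives
$$g=-\langle\pi-q,\log\rho\rangle+\langle\pi-q,\xi\rangle.$$
Both $\pi$ and $q$ lie in $\mathcal P_k$, so Lemma 3(iv) applies to them. Use Lemma 3(ii) with $\tau=f$, $y=f(\pi/q-1)$ and $c=\kappa$, and average under $q$. Since $\chi^2=\kappa^2(1-\gamma)$,
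$$f\langle\pi-q,\log\rho\rangle\le\kappa K^++fK^-+\tfrac12\kappa(1-\gamma)f^2.$$
If $\kappa=0$, then $\pi=q$ and this inequality is immediate.

Cauchy–Schwarz gives $|\langle\pi-q,\xi\rangle|\le\chi\nu/2$, and Pinsker's inequality gives $|\langle q'-q,\xi\rangle|\le\nu\sqrt{K^+/2}$. Substituting in (7),
$$S\ge\Big[(1-\kappa)K^+-\nu\sqrt{K^+/2}\Big]+\tfrac12\Big[(1-\kappa)(1-\gamma)f^2-f\chi\nu\Big].$$
If $\nu=0$, this is non-negative. Otherwise, completing both squares gives
$$S\ge-\frac{(1+\kappa^2)\nu^2}{8(1-\kappa)}\ge-\nu_*.$$

This holds at every state. Identity (1) now gives
$$U_{k+1}=V^{q'}\ge V_k-f-H\nu_*. \tag{8}$$
Subtracting $U_k$ proves the first bound.

**Step 3: The divergence bound.** Insert (8) into the Bellman equation for $q'$:
$$U_{k+1}-V_k=\langle q',A\rangle+\gamma P_{q'}(U_{k+1}-V_k)\ge\langle q',A\rangle-\gamma P_{q'}f-\gamma H\nu_*.$$
Add $u\ge\gamma P_qu-g$ and use (6):
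$$U_{k+1}-U_k\ge K-\tfrac12\nu\sqrt K-\gamma(P_{q'}f-P_qu)-\gamma H\nu_*.$$
The second inequality of Lemma 3(iii) gives $P_{q'}f-P_qu\le K/2$. Also $\frac12\nu\sqrt K\le K/4+\nu^2/4\le K/4+\nu_*$. Since $1+\gamma H=H$, the second bound follows. ∎

**Lemma 5 (Averaged Advantages).** For $k\ge1$, put
$$Y_k=\max_s\sum_{j<k}\Big(e^DK_j(s)+2\chi\sqrt{e^DK_j(s)}\Big).$$
Then
$$\sum_{j<k}(V^*-V_j)\le H(I_0+k\nu+Y_k),\qquad V^*-U_k\le\frac{2H}k(I_0+k\nu+Y_k).$$

*Proof.* Fix a tilt attaining $U_k$. For $j\le k$, let $p_j\in\mathcal P_j$ have this tilt. Then $p_{j+1}=p_j\rho_j/\langle p_j,\rho_j\rangle$. From (5) and $\langle\pi_{jn},A_j\rangle=0$,
$$A_j=\log\frac{p_{j+1}}{p_j}+y_j-\big(\xi_j-\langle\pi_{jn},\xi_j\rangle\big), \tag{9}$$
where $y_j=\log\langle p_j,\rho_j\rangle-\langle\pi_{jn},\log\rho_j\rangle$.

To bound $y_j$, drop the indices. We have $\langle p,\log\rho\rangle\le\log\langle p,\rho\rangle\le\langle p,\rho-1\rangle$ and $\log\rho=\rho-1-h_-(\rho)$. Therefore
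$$-\langle p,h_-(\rho)\rangle\le y-\langle p-\pi,\rho-1\rangle\le\langle\pi,h_-(\rho)\rangle.$$
By Lemma 3(iv), both outer terms have absolute value at most $e^DK$. The same lemma and Pinsker's inequality give
$$|\langle p-\pi,\rho-1\rangle|=|\langle q'-q,\;p/q-\pi/q\rangle|\le(e^D-1)\sqrt K=2\chi\sqrt{e^DK}.$$
Thus $\sum_{j<k}|y_j|\le Y_k$.

Let $\bar V=k^{-1}\sum_{j<k}V_j$. Summing (9) gives
$$\Big|\,k(r+\gamma P\bar V-\bar V)-\log\frac{p_k}{p_0}\Big|\le k\nu+Y_k.$$
Moreover, $\log p_k\le\log(p_k/p_0)\le I_0$, because $p_0\ge e^{-D}\pi_0$.

Apply (1) with $v=\bar V$ and an optimal policy to obtain the first claim. Apply it again with $p_k$, whose entropy is at most $\log|\mathcal A|\le I_0$. This gives $k(\bar V-U_k)\le H(I_0+k\nu+Y_k)$. Adding the two estimates proves the second claim. ∎

### 4.2. Theorem 1: Bounded Total Error

The first theorem is the replacement for the main theorem of [1].

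**Theorem 1.** Suppose the system has admissible type $(D,\nu)$, and let $\eta>0$ be arbitrary. For $k\ge1$, put
$$E_k=e^D\Big(\frac{8\eta R}k+\frac{\nu^2}{1-\kappa}\Big).$$
Then at every tick $t$ of cycle $k$,
$$\max\{\epsilon_{\rm total}(t),\epsilon_{\rm run}(t)\}\le\frac{2H}\eta\Big(\nu+\frac{I_0}k+2\kappa\sqrt{E_k}+2HE_k\Big). \tag{10}$$

*Proof.* Normalize $\eta=1$.

**Step 1: The frozen policy.** Sum Lemma 4 and use $|U_j|\le RH$:
$$e^D\sum_{j<k}K_j\le4e^D(2RH+kH\nu_*)=kHE_k.$$
By Cauchy–Schwarz and $\chi\sqrt H=\kappa$, we get $Y_k\le k(HE_k+2\kappa\sqrt{E_k})$. Lemma 5 gives
$$V^*-U_k\le2H\Big(\nu+\frac{I_0}k+2\kappa\sqrt{E_k}+HE_k\Big). \tag{11}$$
Since $\pi_t\in\mathcal P_k$, we have $V^{\pi_t}\ge U_k$. This bounds $\epsilon_{\rm total}(t)$.

**Step 2: The collected return.** Let $k(t)$ be the cycle containing $t$. By (4) and then Lemma 4,
$$\begin{aligned}U_{k(t)}(s_t)&\le\mathbb E\big[r(s_t,a_t)+\gamma U_{k(t)}(s_{t+1})\mid\mathcal F_t\big]\\&\le\mathbb E\big[r(s_t,a_t)+\gamma U_{k(t+1)}(s_{t+1})\mid\mathcal F_t\big]+\gamma H\nu_*.\end{aligned}$$
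The functions $U_j$ are uniformly bounded, so iterating gives
$$\epsilon_{\rm run}(t)\le\|V^*-U_k\|_\infty+H^2\nu_*. \tag{12}$$
As $\nu_*\le E_k/4$, estimates (11) and (12) imply (10). ∎

**Corollary 1.1 (General Policy Networks).** Assume A1–A3, NP-C1 and $\sinh(L_\pi\Phi)\le\frac12\sqrt{1-\gamma}$. Put $\nu=L_\pi\Phi+\eta\epsilon_{\rm fit}$. Then the limit superior of each error is at most $CH\nu(1+H\nu)/\eta$, with $C$ absolute.

*Proof.* Apply Lemma 2(a), which gives $\kappa\le1/2$, and let $k\to\infty$ in (10). ∎

This bound has no meta-learning term and no truncation horizon.

**Remark.** A term of order $H\nu/\eta$ is unavoidable in (10). Take one state, two actions with rewards $\pm\nu/(2\eta)$, and a policy that stays uniform. This system has type $(0,\nu)$ and error $H\nu/(2\eta)$.

### 4.3. Theorem 2: Vanishing and Summable Error

When $\nu=0$, the bound (10) tends to zero even though the drift continues. In this case we can say more.

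**Theorem 2.** Suppose the system has type $(D,0)$ with
$$\sinh^2(D/2)\le1-\gamma,$$
and let $\eta>0$ be arbitrary. Put $\bar\epsilon_k=\|V^*-U_k\|_\infty$.

(i) The sequence $\bar\epsilon_k$ is non-increasing, and it bounds both errors throughout cycle $k$.

(ii) For an absolute constant $C$ and every $k\ge1$,
$$\bar\epsilon_k\le C\Big(\frac{I_0+\log k}{(1-\gamma)\eta k}+\frac{R}{(1-\gamma)^2k}\Big).$$

(iii) The sequence $\bar\epsilon_k$ has a geometrically decaying upper bound. In particular, $\sum_t\epsilon_{\rm total}(t)$ and $\sum_t\epsilon_{\rm run}(t)$ are finite, uniformly over the drift sequence.

Up to the constant and the term $\log k$, the bound in (ii) has the form of the drift-free bound in [8].

*Proof.* **Part (i).** This follows from Lemma 4, from $\pi_t\in\mathcal P_k$, and from (12).

**Part (ii).** Normalize $\eta=1$, and put
$$\Delta_j=U_{j+1}-U_j\ge0,\qquad\Omega=2RH,\qquad X=H^{-1/2}\max_s\sum_{j<k}\sqrt{\Delta_j(s)}.$$
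We have $\sum_j\Delta_j\le\Omega$ and $K_j\le4\Delta_j$. Also $e^D<6$, because $\sinh(D/2)\le1$. Since $\chi\sqrt H\le1$,
$$Y_k\le24\Omega+10X. \tag{13}$$

With $f_j=1-e^{-u_j}$, Lemma 4 gives
$$\Delta_j\ge u_j-f_j=-\log(1-f_j)-f_j\ge f_j^2/2.$$
Hence $u_j\le\Delta_j+\sqrt{2\Delta_j}$. Summation by parts and Lemma 5 give
$$\begin{aligned}\sum_{j<k}(j+1)\Delta_j=\sum_{j<k}(U_k-U_j)&\le\sum_{j<k}(V^*-V_j+u_j)\\&\le H(I_0+Y_k)+\Omega+\sqrt{2H}\,X.\end{aligned}$$

Let $\Lambda=1+\log k\ge\sum_{j<k}1/(j+1)$. By Cauchy–Schwarz,
$$\Big(\sum_{j<k}\sqrt{\Delta_j}\Big)^2\le\Lambda\sum_{j<k}(j+1)\Delta_j.$$
Maximize over states, divide by $H$, and use (13):
$$X^2\le\Lambda(I_0+25\Omega+12X).$$
It follows that $X\le13\Lambda+I_0+25\Omega$. Insert this in (13) and then in Lemma 5. Since $I_0\ge\log2$, undoing the normalization gives (ii).

**Part (iii).** We use the action-gap argument of [9]. If all actions are optimal, the error is zero. Otherwise, let $\Gamma$ be the smallest positive value of $V^*(s)-Q^*(s,a)$.

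By (i) and (ii), there is $k_0$, independent of the drift sequence, such that $\bar\epsilon_j\le\Gamma/2$ for all $j\ge k_0$. For such $j$, a suboptimal action $a$ and an optimal action $a^*$ satisfy $Q_j(s,a)-Q_j(s,a^*)\le-\Gamma/2$. Thus, for $k\ge k_0$ and $p\in\mathcal P_k$,
$$p(a\mid s)\le\frac{p(a\mid s)}{p(a^*\mid s)}\le\exp\big(I_0+2\eta RHk_0-\eta\Gamma(k-k_0)/2\big).$$
By (1) with $v=V^*$, the error $\bar\epsilon_k$ is at most $2RH^2|\mathcal A|$ times the right side. ∎

Combining Theorem 2 with Lemma 2(b) gives a design rule.

**Corollary 2.1 (Amplitude Contract).** Assume A1–A3, a separable policy, and $\epsilon_{\rm fit}=0$. If
$$L_\pi L_\phi W\le\operatorname{arsinh}\sqrt{1-\gamma}, \tag{14}$$
then all conclusions of Theorem 2 hold. No clamping, timescale separation or bound on the meta-learning rate is needed.

### 4.4. Theorem 3: Sharpness of the Threshold

We now show that (14) cannot be relaxed by more than a constant factor, even if the drift is made arbitrarily slow.

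**Theorem 3.** There is $\gamma_0<1$ with the following property. Let $\gamma\in[\gamma_0,1)$, $\eta>0$, $\eta_1\in(0,1]$, $\Delta_{\rm NP}>0$ and $n\ge1$ be arbitrary. Then there are $R>0$ and a two-action separable system satisfying A1–A3 and NP-C1, with $\epsilon_{\rm fit}=0$, a uniform initial policy, and
$$L_\pi L_\phi W=42\sqrt{1-\gamma},$$
such that
$$\liminf_{k\to\infty}\frac1k\sum_{j<k}\epsilon_{\rm total}(jn)\ge\frac{R}{2(1-\gamma)}.$$

This system has type $(84\sqrt{1-\gamma},0)$. Its average error is at least a quarter of the trivial upper bound $2RH$.

*Proof.* We construct a periodic sequence of nearly uniform policies whose values sum to zero at every state. The coordinator's updates then cancel over each period.

**Step 1: A ring with two wells.** Put
$$\theta_0=20\sqrt{1-\gamma},\qquad\ell=\lceil50/\theta_0\rceil,\qquad\omega=\frac{3\pi}{2\ell}.$$
The states form $\mathbb Z_{4\ell}$. Action $a=\pm1$ leads from $s$ to $s+a$, and the reward is $R\cos\omega s$.

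Let $d$ be the $2\ell$-periodic function with $d(s)=-\operatorname{sgn}s$ for $|s|<\ell$ and $d(\ell)=0$. It is odd, and it points toward the nearer of the states $0$ and $2\ell$. For $\theta\ge0$ and $i\in\mathbb Z_{4\ell}$, define
$$p^{\theta,i}(a\mid s)\propto\exp\big(\theta a\,d(s-i)\big).$$

Let $(X_j)$ follow $p^{\theta,0}$ from a uniform initial state, and put
$$\mathcal C(\theta)=(1-\gamma)\sum_{j\ge0}\gamma^j\,\mathbb E\cos\omega(X_j-X_0).$$
This function is continuous and bounded by 1 in absolute value. Also $\mathcal C(0)=(1-\gamma)/(1-\gamma\cos\omega)>0$.

Under $p^{\theta,i}$ with $i$ uniform, the displacement from any fixed initial state has the law of $X_j-X_0$. This law is symmetric because $d$ is odd. Therefore
$$\frac1{4\ell}\sum_iV^{p^{\theta,i}}(s)=RH\,\mathcal C(\theta)\cos\omega s. \tag{15}$$

**Step 2: $\mathcal C(\theta_0)<-1/40$ when $\gamma$ is near 1.** Write $\theta=\theta_0$ and $\mu=\tanh\theta$, and let $\mathsf P$ be the transition operator of $(X_j)$. Define
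$$\psi(x)=(1-\gamma)\sum_{j\ge0}\gamma^j\,\mathbb E_x\big|e^{\mathrm i\omega X_j}-1\big|\le2.$$
Since $d$ is $2\ell$-periodic, we may compute $\mathcal C$ with $X_0$ uniform on $\{-\ell,\dots,\ell-1\}$. Thus
$$\mathcal C(\theta)\le\frac1{2\ell}\sum_{x=-\ell}^{\ell-1}\big(\cos\omega x+\psi(x)\big). \tag{16}$$

For $|x|<\ell$, we have $(I-\gamma\mathsf P)\psi(x)\le(1-\gamma)\omega|x|$. Direct computation on the same range gives
$$\mathsf Px^2=x^2-2\mu|x|+1,\qquad\mathsf P\cosh\theta x=\frac{\cosh\theta x}{\cosh\theta}+\mu e^{-\theta|x|}\sinh\theta.$$
Consequently,
$$(I-\gamma\mathsf P)x^2\ge\gamma(2\mu|x|-1),\qquad(I-\gamma\mathsf P)\cosh\theta x\ge-\mu\sinh\theta.$$
The function
$$\Psi(x)=\frac{(1-\gamma)\omega}{2\gamma\mu}x^2+\frac\omega{2\mu}+\frac{2\cosh\theta x}{\cosh\theta\ell}+\frac{2H\mu\sinh\theta}{\cosh\theta\ell}$$
therefore satisfies $(I-\gamma\mathsf P)\Psi(x)\ge(1-\gamma)\omega|x|$ for $|x|<\ell$, and $\Psi(\pm\ell)\ge2$.

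It follows that $\psi\le\Psi$ on $\{-\ell,\dots,\ell\}$. Indeed, a negative minimum $m_0$ of $\Psi-\psi$ would occur at an interior point and would satisfy $m_0\ge\gamma m_0$, which is impossible.

As $\gamma\to1$, we have $\theta\ell\to50$ and $\mu/\theta\to1$, while $H\theta^2=400$. Replace $\psi$ by $\Psi$ in (16) and pass to the limit in the Riemann sums:
$$\limsup_{\gamma\to1}\mathcal C(\theta_0)\le-\frac2{3\pi}+\frac\pi{32}+\frac{3\pi}{200}+\frac{\tanh50}{25}+\frac{800}{\cosh50}<-0.026.$$
Choose $\gamma_0$ so that $\mathcal C(\theta_0)<-1/40$ and $\cos\omega\ge1/2$ whenever $\gamma\ge\gamma_0$.

**Step 3: A slow cycle with zero total value.** For an integer $M\ge1$, form a list of biases consisting of:

- the $M$ values $0,\theta_0/M,\dots,(M-1)\theta_0/M$;
- $80M$ copies of $\theta_0$;
- the $M$ values $\theta_0,(M-1)\theta_0/M,\dots,\theta_0/M$.

The sum of $\mathcal C$ over this list is less than $2M-80M/40=0$. If every entry is multiplied by zero, the sum is positive. By continuity, multiplying all entries by some common factor in $(0,1)$ makes the sum zero.

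Run through $p^{\theta,i}$ along this scaled list, for each $i\in\mathbb Z_{4\ell}$ in turn, and repeat. This gives policies $p_k(a\mid s)\propto e^{ay_k(s)}$ of period $m=328\ell M$, with
$$y_0=0,\qquad|y_k|\le\theta_0,\qquad|y_{k+1}-y_k|\le\theta_0/M.$$
These policies do not depend on $R$. By (15),
$$\sum_{k<m}V^{p_k}=0,\qquad\text{and hence}\qquad\sum_{k<m}Q^{p_k}(s,a)=mR\cos\omega s. \tag{17}$$

**Step 4: Realization by Hebbian plasticity.** Use one agent for each state $s$, with a scalar weight $w_s$ and $\phi$ the identity. Put $c=21\sqrt{1-\gamma}$, and take
$$\pi_\vartheta(a\mid s,z)\propto e^{\vartheta(s,a)+caz_s},\qquad\vartheta_0=0,\qquad\vartheta_{k+1}=\vartheta_k+\eta Q_k.$$
Let Level 3 keep the rule $w_s\leftarrow w_s+\eta_1(x_{{\rm pre},s}-w_s)$ fixed. Then $L_\pi=2c$ and $L_\phi=W=1$.

Define
$$v_k(s)=\frac\eta2\sum_{j<k}\big(Q^{p_j}(s,1)-Q^{p_j}(s,-1)\big).$$
By (17), $v_k$ has period $m$. Moreover, $|v_{k+1}-v_k|\le\eta RH$ and $|v_k|\le\eta mRH$.

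Set $w_s(kn)=(y_k(s)-v_k(s))/c$, and interpolate linearly within each cycle. Then
$$|w_s(t)|\le\frac{20}{21}+\frac{\eta mRH}c,\qquad|w_s(t+1)-w_s(t)|\le\frac1M+\frac{\eta RH}c.$$
Choose $M$ large and then $R$ small, so that NP-C1 holds, $|w_s|\le1$, and the inputs
$$x_{{\rm pre},s}(t)=w_s(t)+\frac{w_s(t+1)-w_s(t)}{\eta_1}$$
lie in $[-1,1]$. These inputs generate exactly the prescribed weights.

By induction, $\pi_{kn}=p_k$ for every $k$. By (17), the mean of $V_k(0)$ over a period is zero. Alternating between states 0 and 1 shows that $V^*(0)\ge RH\cos\omega\ge RH/2$. This proves the theorem. ∎

## 5. Numerical Illustrations

We evaluate the threshold and then give the counterexample announced in Section 1.3.

### 5.1. Size of the Threshold

The table takes $D=2\operatorname{arsinh}\sqrt{1-\gamma}$. Its last row is the change of value that such drift can cause around the uniform policy in a one-state problem with rewards $\pm R$.

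| Quantity | $\gamma=0.9$ | $\gamma=0.99$ | $\gamma=0.999$ |
|---|---|---|---|
| Largest $L_\pi L_\phi W$ allowed by (14) | 0.311 | 0.0998 | 0.0316 |
| Allowed factor in action odds, $e^D$ | 1.86 | 1.22 | 1.07 |
| Value swing, $2RH\tanh(D/4)$ | $3.09R$ | $9.98R$ | $31.6R$ |

Admissible drift can therefore change values substantially. Theorem 2 shows that learning removes this effect entirely in the limit.

### 5.2. A Counterexample to the Earlier Bound

Take $M$ absorbing states with equal initial probabilities, actions $a=\pm1$, and reward $Ra$. There is one scalar weight $w$, the encoder is exact and equal to the identity, and the policy is proportional to $e^{a(\vartheta_s+w)}$. The objective of [1] is
$$J=\frac{RH}M\sum_s\tanh(\vartheta_s+w).$$

Start at $\vartheta=0$ and $w=2$. Use the rule $w\leftarrow w+\eta_1(4x_{\rm pre}-w)$ with $x_{\rm pre}\equiv-1$, a constant meta-loss, and the Euclidean gradient update of [1] with step size $\eta_2$.

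For small learning rates, the hypotheses of Theorem 1 of [1] hold with $\Delta_{\rm NP}=6\eta_1$. The environment is its own reference MDP, and the safety and meta-level contracts are satisfied trivially. The encoder error and the meta-gradient vanish, so the claimed bound is $O(\eta_1)$, independently of $\eta_2$.

At some tick $t_1$, depending only on $\eta_1$, we have $w\le-3$. Each gradient step changes $\vartheta_s$ by at most $\eta_2RH/M$. If $\eta_2/M$ is small enough, then $\vartheta_s\le1$ at time $t_1$, and
$$J^*-J(t_1)\ge J(0)-J(t_1)\ge2RH\tanh2>1.9RH.$$

Taking $M=1$, then $\eta_1$ small, and then $\eta_2$ small refutes the claimed bound. Fixing $\eta_2$ and taking $M$ large shows that the Euclidean update cannot be given a bound that vanishes with the drift speed and is uniform over state spaces, even if the bound may depend on $\eta_2$.

## 6. Discussion

### 6.1. Relation to Existing Results

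Theorems 1 and 4 of [1] claim that the error is bounded by a constant. Under the hypotheses of Corollary 2.1, the error tends to zero and its sum over all time is bounded. Corollary 1.1 gives a valid speed-dependent estimate for general policy networks.

The main difference from the error-propagation results [10–13] is the role of $D$. Treating each increment of the drift as an evaluation error in [10, 11] gives a positive floor. Extending the averaging property of [12, 13] to our update would predict convergence at every amplitude. Theorems 2 and 3 show that convergence is guaranteed up to amplitude of order $\sqrt{1-\gamma}$, and can fail beyond it.

### 6.2. Practical Significance

1. **Amplitude can be controlled by design.** Condition (14) can be enforced through weight decay or through the gain from embeddings to logits. Clamping alone cannot guarantee convergence, by Theorem 3.
2. **The meta-level needs only a static constraint.** It is enough that every rule it selects satisfies A3.
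3. **Delayed or spoofed embeddings are covered in the separable case.** Lemma 2(b) only requires each received embedding to come from some weight of norm at most $W$. The critic must still evaluate the policy in force at the start of the cycle.

### 6.3. Limitations

1. **Changed hypotheses.** We assume a fixed environment and the update (3). Assumption A2 is stronger than the total variation condition of [1], and $L_\pi$ may grow with the swarm size.
2. **Accuracy of updates.** Corollary 2.1 needs separable logits and exact steps. Theorem 1 allows errors but measures them uniformly over states. For decentralized product policies, $\epsilon_{\rm fit}$ may be large.
3. **Constants.** As $\gamma\to1$, our sufficient amplitude and our counterexample differ by a factor tending to 42. We do not determine the exact constant, or whether the term $\log k$ is necessary.
4. **Parameter range.** The numerical configuration of [1], taken at face value, has $L_\pi L_\phi W=1050$ and $L_\pi\Phi=0.15$ at $\gamma=0.99$. Our results do not certify it.

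## 7. Conclusions

We replaced the Bounded Total Error Theorem of [1] by three results.

1. **Theorem 1** bounds both the frozen and the collected error at every tick, with a limit that vanishes with the per-cycle update error.
2. **Theorem 2** shows that, with exact steps, persistent drift satisfying $\sinh^2(D/2)\le1-\gamma$ causes only finite total error, for every step size.
3. **Theorem 3** shows that this amplitude is optimal up to an absolute constant as $\gamma\to1$.

The exact threshold constant, sampled critics and decentralized policy classes remain to be treated.
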